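# A Logarithmic Threshold for Distinguishing Unseen Labels in the Probabilistic Label Relation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak indirect supervision infers *unseen* labels from sources that output other, *seen* labels. For its probabilistic label relation model (PLRM), Zhang et al. (2022) give a simple graph test meant to rule out the swapping of unseen labels. Their guarantee conditions on latent variables. We determine, up to an additive constant, how many sources are needed for it to hold when only the source outputs are observed. We consider positive weights and informative, non-abstaining sources with disjoint output spaces.

First, one source with sufficiently many class-neutral outputs defeats the test, whatever the other relations are. On an open set of parameters, all $k!$ relabelings of the $k$ classes give exactly the same observations. No learner without labeled data can then guarantee accuracy above $1/k$, although the best classifier is almost perfect. Second, with $\hat k$ seen labels and at least $\max\{18,\log_2\hat k+6\}$ sources, the test correctly decides which relabelings are possible, for almost every parameter. The worst-case threshold is therefore $\log_2\hat k+O(1)$ sources.

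## 1 Introduction

Weak supervision replaces manual annotation by a model that aggregates noisy sources (Ratner et al., 2016). *Weak Indirect Supervision (WIS)*, introduced by Zhang et al. (2022), also admits sources that never output a target class, such as classifiers trained for other tasks. A label graph records how their outputs relate to the targets, and PLRM turns this graph into a factor model.

Since no target label is ever observed, the model may find the right classes and give them the wrong names. Zhang et al. propose a test against this: any two unseen labels must differ in their relation to some seen label. They prove that the test is equivalent to a property called *distinguishability*. The number of sources plays no role, and an instance that passes the test still passes after a source is added.

However, distinguishability compares posteriors given both the source outputs and a latent indicator for every seen label. A learner has only the outputs. This leaves two questions: (1) *can the guarantee be strengthened to the posterior given the outputs alone?* and (2) *if not, how many sources make it valid?*

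The answer to the first is no. Take the introductory example of Zhang et al., with four animal classes and three binary sources, and add a classifier for 96 plant species. The test is still passed. Yet on an open set of positive parameters, all 24 namings of the animals produce the same distribution of outputs. The answer to the second is logarithmic in the number of seen labels, even for two classes.

**Summary of Contributions.** Under the standing assumptions of Section 3:

- We show that one source with enough neutral outputs makes every relabeling possible on an open set of parameters (Theorem 1). This gives an accuracy bound of $1/k$ at every sample size (Corollary 1).
- We prove that the test is necessary and sufficient for observable distinguishability once there are $\max\{18,\log_2\hat k+6\}$ sources (Theorem 2).
- We conclude that the number of sources needed for the test to be valid on all graphs with at most $L$ seen labels is $\log_2L+O(1)$ (Corollary 2).

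## 2 Related Work

**Table 1:** Guarantees for label models learned without ground truth.

| Work | Model | Guarantee | Sources |
|---|---|---|---|
| Liu et al. (2022) | conditionally i.i.d. noisy labels | identifiable up to relabeling | three of full rank |
| Yu et al. (2022) | conditionally independent partial labelers | generically identifiable up to relabeling | three suitable groups |
| Zhang et al. (2022) | PLRM | generically no swap, given the latent indicators | any number |
| This paper | PLRM, disjoint output spaces | generically no relabeling, given the outputs | $\log_2\hat k+O(1)$, tight |

**Weak Supervision:** Identifiability results for label models often rest on the uniqueness of three-way tensor decompositions (Kruskal, 1977; Allman et al., 2009). They assume independence given the class and leave the class names undetermined. In PLRM the sources remain dependent given the class, and the names are the issue.

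**Indirect Supervision:** The closest work is Zhang et al. (2022), from which we take the model, the test and its hypotheses. Wang et al. (2020) study learnability from indirect signals. They show that pooling two annotators can destroy it when the learner cannot tell which one produced a label. In our examples every source is observed separately.

**Boltzmann Machines:** Given the class, PLRM is a Boltzmann machine with interacting hidden units. We borrow the idea of certifying Jacobian rank at zero temperature from Draisma (2008) and Cueto et al. (2010), and the latter also use error-correcting codes. Montúfar and Morton (2017) determine the dimension of restricted Boltzmann machines, whose hidden units do not interact. Those interactions drive our lower bound. Our upper bound must also exclude distant parameters, which a dimension count cannot do.

## 3 Preliminary: The Probabilistic Label Relation Model

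**Definitions and notations.** Labels are distinct nonempty sets. Two labels are *exclusive* if they are disjoint. They *overlap* if they meet and neither contains the other. The label graph records these relations and all containments, so it is consistent in the sense of Zhang et al.

There are $k\ge2$ pairwise exclusive unseen labels, forming $\mathcal Y$. The class $Y$ ranges over $\mathcal Y_+$. This is either $\mathcal Y$, as in the main text of Zhang et al., or $\mathcal Y\cup\{\bot\}$ with an "unknown" state, as in their appendix. Our results cover both conventions unless stated otherwise.

Source $j\in[n]$ outputs $Z_j\in S_j$, where $S_j$ consists of $k_j\ge2$ pairwise exclusive seen labels. Put $S=\bigcup_jS_j$ and $\hat k=|S|$.

**Standing assumptions.** The sets $S_j$ are disjoint and sources do not abstain. Every source is *informative*: each $y\in\mathcal Y$ is exclusive with at least one of its outputs.

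**The model.** Let $u\in\{0,1\}^S$ be the latent indicators of the seen labels. Write $z_s=\mathbb 1\{Z_j=s\}$ for $s\in S_j$, and $1_y=\mathbb 1\{Y=y\}$. For a label $A$, let $v_A$ be $1_A$ if $A$ is unseen and $u_A$ if it is seen. The factor vector $\Phi$ consists of:

- an *accuracy* factor $u_sz_s$ for each $s\in S$;
- a *pseudo accuracy* factor $1_yz_s$ whenever $y\in\mathcal Y$ meets $s$;
- a *relation* factor for each pair of labels $A,B$, at least one of them seen. It is $-v_Av_B$ if they are exclusive, $v_Av_B$ if they overlap, and $-v_A(1-v_B)$ if $A\subset B$.

For weights $\Theta>0$,
$$P_\Theta(Y=y,Z=z)\ \propto\ p_\Theta(y,z):=\sum_u\exp\big(\Theta\cdot\Phi(y,u,z)\big).$$

**The test.** The *relation vector* of $y\in\mathcal Y$ lists its relation to each seen label. An instance *passes the test* if these $k$ vectors are distinct.

## 4 Observable Distinguishability

Permutations of $\mathcal Y$ are understood to fix $\bot$.

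**Definition 1 (Twins).** For a permutation $\pi$ of $\mathcal Y$, a *$\pi$-twin* of $\Theta$ is a parameter $\tilde\Theta>0$ such that
$$P_{\tilde\Theta}(Y=\pi y,Z=z)=P_\Theta(Y=y,Z=z)\quad\text{for all }y,z.$$
An instance is *observably distinguishable* if almost every $\Theta>0$ has no $\pi$-twin with $\pi\neq\mathrm{id}$.

Twins have the same law of $Z$, and their posteriors given $Z$ differ by $\pi$. For a transposition, this is the condition in Definition 1 of Zhang et al. with the latent vector removed from the conditioning. The posterior given $Z$ is the one that PLRM uses to produce training labels.

## 5 A Lower Bound from One Large Source

**Definition 2 (Neutral label).** A seen label is *neutral* if it is exclusive with every unseen label or overlaps every unseen label. When $\bot$ is present, we also require that it is not strictly contained in a label of $S_1$.

For example, the classes of a pretrained classifier that are irrelevant to the task are neutral.

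**Theorem 1.** Let $n\ge2$ and $N=|\mathcal Y_+|\prod_{j<n}k_j$. Suppose that $S_n$ contains at least $3N$ neutral labels, and let $\varepsilon>0$.

**(a)** There are a nonempty open set $\mathcal O$ of positive parameters and a map $f:S_n\to\mathcal Y$ with the following properties. Every $\Theta\in\mathcal O$ has a $\pi$-twin for every permutation $\pi$, and
$$P_\Theta\big(f(Z_n)=y\mid Y=y\big)>1-\varepsilon\quad\text{for all }y\in\mathcal Y.\tag{1}$$

**(b)** Suppose also that $\mathcal Y_+=\mathcal Y$ and that $3N$ labels of $S_n$ overlap every label outside $S_n$. Let $R>0$, and let $Q$ be any strictly positive law for $(Y,Z_1,\dots,Z_{n-1})$. Then $\mathcal O$ and the twins can be chosen so that all their weights exceed $R$, and so that this marginal of $P_\Theta$ is within total variation $\varepsilon$ of $Q$ for all $\Theta\in\mathcal O$.

**Corollary 1.** Take the features to be $X=Z$, and fix $\Theta\in\mathcal O$ with one twin for each $\pi$. For every learner and every number of unlabeled examples, one of these $k!$ models gives the learner expected accuracy at most $1/k$, conditionally on $Y\in\mathcal Y$. In each of them, some classifier has conditional accuracy above $1-\varepsilon$.

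**Interpreting the Bound.** The twins agree exactly and $\mathcal O$ is open, so neither more data nor the removal of a null set helps. By (b), requiring large weights does not help either. The remaining relations are arbitrary, so no stricter comparison of relation vectors can repair the test.

The theorems of Zhang et al. are not contradicted. Their distinguishability conditions on $u$, and their generalization bound assumes that $\Theta$ can be estimated. Corollary 1 shows that the test cannot replace that assumption.

## 6 A Matching Upper Bound

**Theorem 2.** Suppose $n\ge18$ and $\hat k\le2^{n-6}$, and let $\pi$ be a permutation of $\mathcal Y$. If $y$ and $\pi y$ have the same relation vector for all $y$, then every $\Theta>0$ has a $\pi$-twin. Otherwise almost no $\Theta>0$ has one. In particular, the instance is observably distinguishable if and only if it passes the test.

The proof shows that averaging over $u$ generically loses no information about quadratic polynomials in $(u,z)$. The first two derivatives of a map from parameters to twins then force it to preserve every relation.

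Let $n^*(L)$ be the least $n_0$ such that every instance that has $\hat k\le L$ and $n\ge n_0$, and passes the test, is observably distinguishable.

**Corollary 2.** For every $L\ge2^{12}$,
$$\lfloor\log_2L\rfloor-2\ \le\ n^*(L)\ \le\ \lceil\log_2L\rceil+6 .$$

## 7 Examples

**Four animals.** In the example of Section 1, $N=4\cdot2^3=32$, so 96 irrelevant labels suffice. With the unknown state, 120 suffice.

**Two classes that every small source separates.** Take two disjoint chains
$$y_1\subset s_1\subset\dots\subset s_{n-1},\qquad y_2\subset s'_1\subset\dots\subset s'_{n-1},$$
and let $S_j=\{s_j,s_j'\}$ for $j<n$. Each of these sources passes the test on its own. For $n\ge19$, together they form an observably distinguishable instance by Theorem 2.

Now add a source whose $3N$ outputs are exclusive with all other labels. By Theorem 1, the enlarged instance is not observably distinguishable. Thus adding an informative source, together with the factors that PLRM attaches to it, can destroy the property even when the labels form a forest.

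## 8 Conclusion

The test of Zhang et al. extends to observable posteriors with $\log_2\hat k+O(1)$ sources, and in the worst case with no fewer. Like the original test, Theorem 2 concerns relabelings only. It does not assert that the law of $Z$ determines all parameters. Theorem 1 gives an open set of bad parameters, not a set of full measure. Abstaining sources and shared output spaces are not treated here.

**Reproducibility Statement.** All results are theoretical. Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C proves the corollaries.

---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Notation

A *context* is an element $x=(y,Z_1,\dots,Z_{n-1})$ of $\mathcal X=\mathcal Y_+\times S_1\times\dots\times S_{n-1}$, so $|\mathcal X|=N$. We also write $(y,z)$ as a *row* $(x,t)$, where $t=Z_n$.

Choose $3N$ neutral labels in $S_n$; in case (b), choose the overlapping ones. Name them $(\beta,x)$, with *color* $\beta\in\{1,2,3\}$ and *type* $x\in\mathcal X$. The other labels of $S_n$ are *spare*. They have color 1 and no type. A row $(x,(\beta,x))$ is *diagonal*.

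The *internal* factors are the accuracy factors of $S_n$ and the relation factors within $S_n$. The *symmetric* factors are all accuracy factors, all factors between two seen labels, and the relation factors between an unseen and a neutral label.

For $\theta$ supported on the symmetric factors, define $\theta^\pi$ by moving the weight of each pair $(y,t)$ to $(\pi y,t)$. By neutrality,
$$\theta^\pi\cdot\Phi(\pi y,u,z)=\theta\cdot\Phi(y,u,z).\tag{2}$$

### A.2 A Rank Lemma

**Lemma 1.** There is a real vector $\theta^\circ$, supported on the symmetric factors and positive on the internal ones, such that:

1. for each row, $u\mapsto\theta^\circ\cdot\Phi(y,u,z)$ has a unique maximizer $u^*(y,z)$;
2. the vectors $\Phi^*(y,z)=\Phi(y,u^*(y,z),z)$, restricted to the internal factors, are linearly independent;
3. in case (b), $\theta^\circ\ge0$, and $\theta^\circ\cdot\Phi^*$ attains its maximum exactly on the diagonal rows.

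*Proof.* **Construction.** Put weight $C$ on every accuracy factor and on every exclusive factor within $S_j$ for $j<n$. These terms total $nC$ if
$$u_s=z_s\ \text{ for all }s\notin S_n,\qquad u_{Z_n}=1,\tag{3}$$
and at most $(n-1)C$ otherwise. We choose $C$ last, so large that every maximizer satisfies (3).

Fix a neutral $t\in S_n$. Under (3), the coefficient of $u_t$ in its relation factor with a seen label $s\notin S_n$ is $\pm z_s$, or $z_s-1$ if $t\subset s$. In its factor with $y$, the coefficient is $\pm1_y$. These functions span the constants: use $\sum_y1_y$ if $\bot$ is absent, and $\sum_{s\in S_1}z_s$ otherwise. So we can give $u_t$ any coefficient that is a sum of functions of single coordinates of $x$.

Let $K=10n$. Give the label $(\beta,x')$ the coefficient $5K-10\operatorname{dist}(x,x')$, where dist is the Hamming distance. Spare labels get coefficient zero. Give the exclusive factor of $t,t'\in S_n$ the weight $2K-w(t,t')$. Here $w=0$ if the two labels have the same type, and otherwise $w$ is the entry, indexed by their colors, of
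$$\begin{pmatrix}0&1&3\\1&3&2\\3&2&3\end{pmatrix}.$$
All other weights are zero. Up to a function of $x$, the score of the active set $A=\{t\in S_n:u_t=1\}$ is
$$E_x(A)=\sum_{(\beta,x')\in A}\big(5K-10\operatorname{dist}(x,x')\big)+\sum_{\{t,t'\}\subseteq A}\big(w(t,t')-2K\big).$$

**The maximizers.** In row $(x,t)$ we maximize $E_x$ over sets $A\ni t$. If $|A|\ge4$, deleting a label other than $t$ gains at least $3(2K-3)-5K>0$. If $|A|\le2$, adding a missing label of type $x$ gains at least $K$. Hence $|A|=3$.

The $w$-terms of a triple total between 0 and 9. A member not of type $x$ loses at least 10 in the first sum. So both members other than $t$ have type $x$.

In a diagonal row, $A$ therefore consists of the three labels of type $x$. In any other row, if $t$ has color $\beta$, the other two colors mark the two largest entries in row $\beta$ of the matrix. They form the set
$$\Gamma_1=\{2,3\},\qquad\Gamma_2=\{2,3\},\qquad\Gamma_3=\{1,3\}.$$
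This proves item 1.

**Independence.** Suppose that $\sum c(x,t)\Phi^*(x,t)$ vanishes on the internal factors. If $t$ is spare, the pair $\{t,(3,x)\}$ is active only in row $(x,t)$, so $c(x,t)=0$.

For $x\ne x'$, the factor of the pair $\{(\beta,x'),(\gamma,x)\}$ gives
$$\mathbb 1\{\gamma\in\Gamma_\beta\}\,c\big(x,(\beta,x')\big)+\mathbb 1\{\beta\in\Gamma_\gamma\}\,c\big(x',(\gamma,x)\big)=0 .$$
Taking $(\beta,\gamma)=(1,2)$ and $(2,3)$ shows that the non-diagonal coefficients of colors 1 and 2 vanish. Taking $(3,1)$ then handles color 3. Only diagonal rows remain, and each has its own accuracy factor. This proves item 2.

**Case (b).** The coefficient of $(\beta,x')$ equals $5K-10n$ plus 10 for each coordinate where $x$ agrees with $x'$. Nonnegative weights on overlap factors realize it, and they add no function of $x$. So $\theta^\circ\cdot\Phi^*=nC+E_x(A)$. Finally, $E_x(A)=9K$ in diagonal rows and $E_x(A)\le9K-4$ in all others. ∎

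### A.3 Proof of Part (a)

The Jacobian of $\Theta\mapsto(\log p_\Theta(y,z))_{y,z}$ has rows $\mathbb E_\Theta[\Phi\mid y,z]$. At $\Theta=\lambda\theta^\circ$, these tend to $\Phi^*(y,z)$ as $\lambda\to\infty$. By Lemma 1, the columns of the symmetric factors have full row rank for large $\lambda$. Minors are analytic, so the same holds at almost every vector supported on the symmetric factors.

Next we arrange (1). Since $3N\ge2k$, there are distinct neutral labels $t_y\in S_n$, $y\in\mathcal Y$, all of the same kind. Choose $f$ with $f(t_y)=y$. Put weight $\lambda$ on their accuracy factors and on the following factors, and weight zero elsewhere:

- if they are exclusive with the unseen labels, the relation factors of $(y',t_y)$ for $y'\ne y$;
- if they overlap the unseen labels, the relation factors of $(y,t_y)$ and of $(t_y,t_{y'})$ for $y'\neq y$.

Given $Y=y$, the largest score is $\lambda$ in the first case and $2\lambda$ in the second. In both cases it is attained only when $Z_n=t_y$. So (1) holds for large $\lambda$.

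Condition (1) is open. A small perturbation therefore gives a vector $\theta$ that is positive on the symmetric factors, zero elsewhere, satisfies (1), and has full row rank in the symmetric columns.

By (2), $p_{\theta^\pi}(\pi y,z)=p_\theta(y,z)$, and $\theta^\pi$ has the same rank property. Apply the implicit function theorem at $\theta^\pi$. For every $\Theta$ near $\theta$ and every small $\delta>0$, there is $\tilde\Theta$ with
$$p_{\tilde\Theta}(\pi y,z)=p_\Theta(y,z)\quad\text{for all }y,z,$$
whose symmetric weights are close to those of $\theta^\pi$ and whose other weights equal $\delta$. This $\tilde\Theta$ is positive, so it is a twin. Intersect the finitely many neighborhoods of $\theta$ with the positive orthant and with the set where (1) holds. This gives $\mathcal O$. ∎

### A.4 Proof of Part (b)

Choose $\Theta_0$ with all entries above $R$. Raise the accuracy weights of the labels $(\beta,x)$ so that $\Theta_0\cdot\Phi^*(x,(\beta,x))-\log Q(x)$ is the same for all diagonal rows. Put $\Theta_\lambda=\lambda\theta^\circ+\Theta_0$.

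By Lemma 1, $P_{\Theta_\lambda}$ converges to the law with mass $Q(x)/3$ on each row $(x,(\beta,x))$. Let $f(\beta,x)$ be the class coordinate of $x$, and define $f$ arbitrarily on spare labels. Then (1) and the approximation of $Q$ hold for large $\lambda$.

For $v$ supported on the internal factors, define
$$F_\lambda(v)=\Big(\log p_{\lambda(\theta^\circ)^\pi+\Theta_0+v}(\pi y,z)-\log p_{\Theta_\lambda}(y,z)\Big)_{y,z}.$$
By (2) and the uniqueness of the maximizers, $F_\lambda$ converges in $C^1$ on compact sets to an affine map with linear part $v\mapsto(v\cdot\Phi^*(y,z))_{y,z}$. This map is onto by Lemma 1. Restrict $v$ to a subspace on which it is bijective. For large $\lambda$, $F_\lambda$ then has a zero $v_\lambda$ with invertible derivative, and $v_\lambda$ stays bounded.

Since $\theta^\circ$ is nonnegative, and positive on the internal factors, all weights of $\lambda(\theta^\circ)^\pi+\Theta_0+v_\lambda$ exceed $R$ for large $\lambda$. Fix a $\lambda$ that works for every $\pi$. The implicit function theorem extends these twins to a neighborhood of $\Theta_\lambda$. ∎

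## B Proof of Theorem 2

### B.1 Notation

We discard the state $\bot$, if present. Let $\mathcal F$ be the span of the factors and the constant 1, as functions of $(y,u,z)$ with $y\in\mathcal Y$. The *slice $y$* is the part of the domain where $Y=y$.

For $H\in\mathcal F$, put $p_H(y,z)=\sum_ue^{H(y,u,z)}$, and write $\mathbb E_H[\,\cdot\mid y,z]$ for the corresponding average over $u$. The coefficient $a_s(H)$ of $u_sz_s$ is well defined. Indeed, for $s\in S_j$, no other factor involves both $u_s$ and $Z_j$.

Put $\ell_{y,s}=1-u_s$ if $y\subset s$, and $\ell_{y,s}=u_s$ otherwise. A point $(u,z)$ is *silent for $y$* if all $\ell_{y,s}$ vanish and every output is exclusive with $y$. Silent points exist because the sources are informative.

A *quadratic* is a function of $(u,z)$ given by a polynomial of degree at most two in the $u_s$ and $z_s$. Every element of $\mathcal F$ is a quadratic on each slice. Call $H$ *regular* if, for each $y\in\mathcal Y$, the only quadratic $q$ with $\mathbb E_H[q\mid y,z]=0$ for all $z$ is $q=0$.

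### B.2 Lemmas

The proofs are in B.4.

**Lemma 2.** If $\xi\in\mathcal F$ vanishes outside slice $y$, then on that slice it is a linear combination of the $\ell_{y,s}$ and of those $z_s$ for which $s$ meets $y$. In particular, it vanishes at the points silent for $y$.

**Lemma 3.** For $m\ge15$, there are a symmetric matrix $B\in\mathbb F_2^{m\times m}$ and $m+4$ further vectors with the following property. In the list consisting of the unit vectors $e_i$, the rows $B_i$ and the further vectors, no set of one to four entries sums to zero.

**Lemma 4.** If $n\ge18$ and $\hat k\le2^{n-6}$, the regular elements form a dense open subset of $\mathcal F$.

### B.3 Proof of Theorem 2

If $\pi$ preserves relation vectors, it permutes the factors. Permuting the weights accordingly gives a twin.

Conversely, suppose that the parameters with a $\pi$-twin have positive measure. We show that $\pi$ preserves relation vectors.

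**Step 1: a smooth choice of twins.** Consider the pairs $(H,\tilde H)\in\mathcal F^2$ whose accuracy coefficients are all positive and which satisfy
$$p_H(y,z)=p_{\tilde H}(\pi y,z)\quad\text{for all }y\in\mathcal Y\text{ and all }z.\tag{4}$$
If $\Theta$ has a twin, then $H=\Theta\cdot\Phi+c$ has such a partner for every real $c$. The linear map $(\Theta,c)\mapsto H$ is onto. Hence the set of $H$ that have a partner is not null.

Choose a basis of $\mathcal F$ among the factors and 1. It contains every accuracy factor. In the exponentials of the coordinates, the set of pairs is semialgebraic. We use three standard facts (Bochnak et al., 1998; van den Dries, 1998):

- A semialgebraic set of positive measure has an interior point.
- The projection of a semialgebraic set is semialgebraic and admits a semialgebraic section.
- A semialgebraic map on an open set is $C^2$ on a dense open subset.

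We obtain a $C^2$ map $T$ on an open ball such that $\tilde H=T(H)$ is a partner of $H$. By Lemma 4, we may assume that every $H$ in the ball is regular. Differentiating (4) in a direction $\phi\in\mathcal F$ gives
$$\mathbb E_H[\phi\mid y,z]=\mathbb E_{T(H)}[\,dT_H\phi\mid\pi y,z].\tag{5}$$
If $dT_H\phi=0$, regularity gives $\phi=0$. So $T$ is a local diffeomorphism. After passing to a smaller ball, every $T(H)$ is regular too. By (5), if $\phi$ vanishes outside slice $y$, then $dT_H\phi$ vanishes outside slice $\pi y$.

**Step 2: exclusion is preserved.** Suppose that $s$ meets $y$, and take $\phi=1_yz_s$. By (5) and regularity, $dT_H\phi=1_{\pi y}z_s$. By Lemma 2, $z_s$ vanishes at all points silent for $\pi y$. Hence $s$ meets $\pi y$. Since $\pi$ has finite order, $y$ and $\pi y$ meet exactly the same seen labels.

Fix $y$ with $y'=\pi y\ne y$. No seen label is contained in $y$ or in $y'$, since it would meet only one of them. It remains to prove that $y\subset s$ if and only if $y'\subset s$.

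**Step 3: latent indicators are matched.** Write $\ell_s=\ell_{y,s}$ and $\ell'_s=\ell_{y',s}$. Since $s\not\subset y$, the function $\phi_s=1_y\ell_s$ is a factor up to sign. Let $\partial_s$ be the derivative in direction $\phi_s$, and put $\xi_s=\partial_sT$ and $\eta_s=\partial_s^2T$. Both vanish outside slice $y'$.

Because $\ell_s^2=\ell_s$, we have $\partial_s^2p_H(y,z)=\partial_sp_H(y,z)$. By (4),
$$\mathbb E_{T(H)}[\xi_s^2+\eta_s-\xi_s\mid y',z]=0\quad\text{for all }z.$$
By Lemma 2 the integrand is a quadratic. Regularity gives
$$\xi_s^2=\xi_s-\eta_s\quad\text{on slice }y'.\tag{6}$$

Thus both $\xi_s$ and $\xi_s^2$ are sums of functions of the single variables $u_t$ and $Z_j$. The mixed difference of $\xi_s^2$ in two variables is twice the product of the corresponding differences of $\xi_s$, and it must vanish. So $\xi_s$ depends on at most one variable.

If $\xi_s$ did not depend on $u$, then (5) would give $\mathbb E_H[\ell_s-\xi_s\mid y,z]=0$ for all $z$, contradicting regularity. Since $\xi_s$ vanishes at silent points,
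$$\xi_s=c_s\,1_{y'}\,\ell'_{\sigma(s)}$$
for some label $\sigma(s)$ and some number $c_s=c_s(H)$. Equation (5) gives $c_s>0$. By continuity, $\sigma$ is constant on the ball. It is a permutation of $S$ because $dT_H$ is injective. Equation (6) becomes
$$c_s^2+\partial_sc_s=c_s.\tag{7}$$

**Step 4: integration.** Fix $H$, and put $H_\lambda=H+\sum_s(\log\lambda_s)\phi_s$ for $\lambda$ near the all-ones vector. By Step 3,
$$T(H_\lambda)=T(H)+\sum_s(\log\nu_s)\,1_{y'}\ell'_{\sigma(s)},$$
where $\nu_s$ depends only on $\lambda_s$, equals 1 at $\lambda_s=1$, and satisfies $\partial_s\nu_s=c_s\nu_s$. Here $\partial_s=\lambda_s\,d/d\lambda_s$.

By (7), $\partial_s^2\nu_s=\partial_s\nu_s$, which says that $\nu_s$ is affine in $\lambda_s$. Evaluating $c_s$ at $H$ from now on, we get $\nu_s=1-c_s+c_s\lambda_s$. So (4) becomes the polynomial identity
$$\sum_ue^{H(y,u,z)}\prod_s\lambda_s^{\ell_s}=\sum_ue^{T(H)(y',u,z)}\prod_s(1-c_s+c_s\lambda_s)^{\ell'_{\sigma(s)}} .$$

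**Step 5: containment is preserved.** Let $\kappa_s=1$ if $y\subset s$, and $\kappa_s=-1$ otherwise. Define $\kappa'_s$ in the same way for $y'$. On each side of the identity, divide the coefficient of $\prod_{t\ne s}\lambda_t$ by that of $\prod_t\lambda_t$. This gives, for all $z$,
$$C\exp(\kappa_sa_sz_s)=\frac{1-c_s}{c_s}+C'\exp\big(\kappa'_{\sigma(s)}\tilde a_{\sigma(s)}z_{\sigma(s)}\big).$$
Here $C,C'>0$ do not depend on $z$, and $a,\tilde a>0$ are the accuracy coefficients of $H$ and $T(H)$. Each side takes exactly two values, so there are two possibilities.

- $z_{\sigma(s)}=z_s$ and $\kappa'_{\sigma(s)}=\kappa_s$. Then $\sigma(s)=s$ and $\kappa_s=\kappa'_s$.
- $z_{\sigma(s)}=1-z_s$ and $\kappa'_{\sigma(s)}=-\kappa_s$. Then some source has exactly the outputs $s$ and $\sigma(s)$. Applying the dichotomy to $\sigma(s)$ shows that $\sigma$ exchanges them. Name them $t,t'$ with $t'$ exclusive with $y$, and hence with $y'$. Then $\kappa_{t'}=\kappa'_{t'}=-1$, so $\kappa_t=-\kappa'_{t'}=1$ and $\kappa'_t=-\kappa_{t'}=1$.

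In both cases $\kappa_s=\kappa'_s$. Together with Step 2, this shows that $y$ and $y'$ have the same relation vector. ∎

### B.4 Proofs of Lemmas

*Proof of Lemma 2.* Write $\xi=c+\theta\cdot\Phi$, and pick $y'\in\mathcal Y\setminus\{y\}$. Mixed differences on slice $y'$ show that $\theta$ vanishes on the accuracy factors and on the factors between two seen labels.

On any slice $y''$, each remaining factor is a multiple of some $\ell_{y'',s}$, or of some $z_s$ with $s$ meeting $y''$. This includes the factor $-u_s(1-1_{y_0})$ for $s\subset y_0$: it is zero on slice $y_0$ and equals $-\ell_{y'',s}$ on the others. Evaluating $\xi$ on slice $y'$ at a silent point gives $c=0$. ∎

*Proof of Lemma 3.* This is a Gilbert–Varshamov argument. Choose $B$ uniformly among symmetric matrices. For $v\ne0$, the vector $Bv$ is uniform. A forbidden relation among the $e_i$ and $B_i$ has the form $Bv=v'$ with $v\ne0$ and $|v|+|v'|\le4$. So a suitable $B$ exists if
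$$\sum_{i=1}^4\binom{2m}{i}<2^m .$$
Add the further vectors one at a time, avoiding all sums of at most three earlier entries. This is possible if
$$\sum_{i=0}^3\binom{3m+3}{i}<2^m .$$
At $m=15$ the two sums are 31930 and 18473, both below 32768. When $m\ge15$ increases by one, they grow by factors of at most $(29/27)^4$ and $(49/46)^3$, both below 2. ∎

*Proof of Lemma 4.* For each $y$, the condition is the nonvanishing of a Gram determinant that is analytic in $H$. It therefore suffices to fix $y$ and show that this determinant is not identically zero. It is a rational function of the exponentiated weights, so we may test it at nonzero real values of these, including negative ones.

**(1) Roles of the labels.** Let $m=n-3$, so that $m\ge15$ and $\hat k\le2^{m-3}$.

- For $j\le m$, choose a *hub* $h_j\in S_j$ exclusive with $y$, and a *reference* $r_j\in S_j\setminus\{h_j\}$.
- In each of the last three sources, choose a *switch* exclusive with $y$.
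- Call all other seen labels *outer*.

Put $x_j=z_{h_j}$. A *base row* is an output vector containing no outer label. Base rows correspond bijectively to $x\in\{0,1\}^m$.

Take the list of Lemma 3. Set $\tau_{h_j}=B_j$, assign $m+3$ of the further vectors as $\tau_s$ to the references and switches, and call the last one $\tau_*$. Write $\chi_\tau(x)=(-1)^{\tau\cdot x}$ for the character with frequency $\tau$.

Each non-hub label $s$ receives a vector $w_s\in(\mathbb R\setminus\{0\})^m$, and we write $w_s^x=\prod_jw_{s,j}^{x_j}$. For references and switches, $w_{s,j}=(-1)^{\tau_{s,j}}$. The vectors of the outer labels are chosen in part (5).

**(2) The weights.** On slice $y$, the weight of $u$ given $z$ is proportional to
$$\prod_{\{s,s'\}}\omega_{ss'}^{u_su_{s'}}\prod_s\big(\mu_s\alpha_s^{z_s}\big)^{u_s}.$$
All $\omega_{ss'}$ and $\alpha_s$ are free, and so is $\mu_s$ when $s\not\subset y$. For $s\subset y$, the model imposes $\mu_s=\prod_{s'\in S,\,s'\supset s}\omega_{ss'}^{-1}$.

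For small $\delta>0$, set:

- $\omega_{h_ih_j}=(-1)^{B_{ij}}$, $\ \mu_{h_j}=\delta$, and $\alpha_{h_j}=-(-1)^{B_{jj}}\delta^{-2}$;
- $\omega_{sh_j}=w_{s,j}$ for every non-hub $s$;
- $\mu_g=\delta^{-7}$ for every switch $g$, and $\omega_{sg}=\delta$ for every reference or outer label $s$;
- $\alpha_t=2$ for every outer label $t$.

All other values are 1. This respects the constraint. A label $s\subset y$ is not a hub or a switch, and no hub or switch contains it, so both sides of the constraint equal 1.

**(3) A spanning set of quadratics.** Define $u^0(z)$ by $u^0_{h_j}=x_j$, $u^0_g=1$ on switches, and $u^0_s=0$ otherwise. Put $d_s=u_s-u^0_s$.

Every $u_s$ and $z_s$ is an affine function of the variables $d_s$, $x_j$ and $z_t$ with $t$ outer. The quadratics are spanned by the set $\mathcal M$ of square-free monomials of degree at most two in these variables, omitting products of two output indicators of the same source. To see this, first reduce to square-free monomials in $u_s,x_j,z_t$, and then substitute $u=d+u^0$. We show that the conditional expectations of the monomials in $\mathcal M$ are linearly independent.

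**(4) The limit $\delta\to0$.** Describe $u$ by the set $D$ of labels where it differs from $u^0$. Suppose that $D$ contains $n_1$ hubs, $n_2$ switches and $n_3$ other labels. Relative to $u^0$, its weight is a nonzero number independent of $\delta$ times $\delta^{\operatorname{ord}(D)}$, where
$$\operatorname{ord}(D)=n_1+7n_2+(3-n_2)n_3 .$$

If $|D|\le2$ and $D'\supsetneq D$, then $\operatorname{ord}(D')>\operatorname{ord}(D)$. This is clear if no switch is added, since $3-n_2\ge1$. If a switch is added, then $\operatorname{ord}(D')\ge n_1+7n_2+7$, whereas $\operatorname{ord}(D)\le n_1+7n_2+6$.

So $u^0$ dominates the normalizing sum, and the configuration $D$ dominates the expectation of $\prod_{s\in D}d_s$. For $M\in\mathcal M$ whose $d$-variables are indexed by $D$, the limit
$$\Lambda(M)=\lim_{\delta\to0}\delta^{-\operatorname{ord}(D)}\,\mathbb E[M\mid y,z]$$
therefore exists. With signs that do not depend on $z$,
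$$\Lambda(d_s)=\pm\chi_{\tau_s}(x)\ \text{ for non-outer }s,\qquad\Lambda(d_t)=w_t^x(1+z_t)\ \text{ for outer }t.$$
For a hub, note that $d_{h_j}$ times the contribution of $\mu_{h_j}$ and $\alpha_{h_j}$ is $\delta$ when $x_j=0$, and $(-1)^{B_{jj}}\delta$ when $x_j=1$. The other hubs supply the rest of $\chi_{B_j}$.

For pairs, $\Lambda(d_sd_{s'})=\pm\Lambda(d_s)\Lambda(d_{s'})$ with a constant sign, except that a hub $h_j$ and an outer label $t$ contribute the extra factor $w_{t,j}^{1-2x_j}$. The variables $x_j$ and $z_t$ factor out of $\Lambda$. It now suffices to choose the $w_t$ so that the functions $\Lambda(M)$ are independent.

**(5) Choosing the outer vectors.** For an outer label $t\in S_j$, let $\mathcal R_t$ be the set of base rows with $x_j=0$, or all base rows if $j>m$. Let
$$V_t=\{1\}\cup\{x_i:i\ne j\}\cup\{d_s:s\ne t\}.$$
A *core* monomial is one that involves no outer label. We require:

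- **(I$_t$)** The functions $\Lambda(v)$ and $\Lambda(d_tv)$, for $v\in V_t$, are independent on $\mathcal R_t$.
- **(II)** On the base rows, the limits of the following are independent: the core monomials, the $d_t$ for outer $t$, and the $d_tx_j$ for outer $t\in S_j$ with $j\le m$.

Each condition says that some Laurent polynomial in the $w_t$ is nonzero. So they can all be met together if each can be met separately.

To meet one condition, take $w_t^x=\chi_{\tau_t}(x)$ for all outer $t$, with frequencies to be chosen. Replace $x_i$ by $1-2x_i=\chi_{e_i}$, which preserves the spans involved. On base rows, every function in question is then a character up to sign, and we need only make these characters distinct. Put $e_j=0$ for $j>m$.

For (I$_t$), take $\tau_t=\tau_*$, which is not in $\langle e_j\rangle$. Two characters agree on $\mathcal R_t$ exactly when their frequencies agree modulo $e_j$. It is thus enough that the frequencies of the members of $V_t$ be distinct modulo $\langle e_j,\tau_*\rangle$. For the core members, this follows from Lemma 3. The quotient has at least $2^{m-2}\ge m+\hat k\ge|V_t|$ elements, so the other outer labels can be assigned distinct unused classes.

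For (II), the core monomials have distinct frequencies by Lemma 3. Their number is $1+(3m+3)+\binom{3m+3}2\le2^{m-2}$. Process the outer labels one at a time. At each stage, fewer than $2^{m-2}+2\hat k\le2^{m-1}$ frequencies are in use. For $t\in S_j$, some coset $\{\tau,\tau+e_j\}$ is therefore entirely unused, and we set $\tau_t=\tau$.

**(6) Independence.** Fix vectors $w_t$ that meet all the conditions, and suppose $\sum_Mc_M\Lambda(M)=0$. For an outer label $t\in S_j$, take a row of $\mathcal R_t$, change its $j$-th output to $t$, and subtract the two equations. We obtain, on $\mathcal R_t$,
$$\sum_{v\in V_t}c_{d_tv}\Lambda(d_tv)+\sum_{v\in V_t}c_{z_tv}\Lambda(v)+2c_{z_td_t}\Lambda(d_t)=0 .$$
By (I$_t$), we have $c_{z_tv}=0$ for all $v\in V_t$, $\ c_{d_tv}=0$ for $v\in V_t\setminus\{1\}$, and $c_{d_t}+2c_{z_td_t}=0$.

After doing this for every $t$, the monomials that may still have nonzero coefficients are those listed in (II), the $z_td_t$, and the $z_tz_{t'}$. The last two kinds vanish on base rows, so (II) eliminates the first kind. It follows that $c_{z_td_t}=0$. Finally, evaluating at a row whose only outer outputs are $t$ and $t'$ gives $c_{z_tz_{t'}}=0$.

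The limits are independent, and hence so are the conditional expectations for small $\delta$. ∎

## C Proofs of the Corollaries

*Proof of Corollary 1.* The unlabeled sample has the same law under all $k!$ twins, so the learned classifier $\hat f$ does too. Under the $\pi$-twin, its expected accuracy is
$$P_\Theta\big(\hat f(Z)=\pi Y\mid Y\in\mathcal Y\big).$$
The average of this quantity over $\pi$ is at most $1/k$. On the other hand, by (1), the classifier $\pi\circ f$ has accuracy above $1-\varepsilon$ under that twin. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2, since $\lceil\log_2L\rceil+6\ge18$.

For the lower bound, take the two-chain example of Section 7 with $n=\lfloor\log_2L\rfloor-3$. There $N\le3\cdot2^{n-1}$, so
$$\hat k=2(n-1)+3N\le2^{n+3}\le L .$$
The instance passes the test, but by Theorem 1 it is not observably distinguishable. Hence $n^*(L)\ge n+1$. ∎
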